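# Improved worst-case bounds for clique MIPs

Claude

*Autonomous unpublished manuscript*

**Abstract** Naderi, Buchanan, and Walteros gave a mixed integer program (MIP) for maximum clique that branch-and-bound solves in $O(1.62^d n)$ nodes, and in $O(2^g n)$ nodes under best-bound node selection. Here $n$ is the number of vertices, $d$ the degeneracy, and $g$ the clique-core gap. We remove the factor $n$ from both bounds and lower both bases. Our MIP is built in polynomial time and has only $\lceil 0.32d\rceil$ binary variables, yet the convex hull of its solutions projects onto the clique polytope. If the LP solver returns extreme points, it is solved in $O(1.249^d)$ nodes, whatever the vertex weights and the rules for variable and node selection. With unit weights and best-bound node selection, it is solved in $O(1.381^g)$ nodes. The price is a larger model, with $nd^{O(1)}$ nonzeros instead of $O(nd^2)$. A second MIP keeps the size $O(nd^2)$ and visits $O(3^g)$ nodes, again with unit weights and best-bound node selection.

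**Keywords** integer program · branch-and-bound · clique · degeneracy · clique-core gap · extended formulation · treewidth

## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ vertices, clique number $\omega$, and degeneracy $d\ge1$. Its vertices can be ordered $(v_1,\dots,v_n)$ so that each set $S_j:=N(v_j)\cap\{v_{j+1},\dots,v_n\}$ has at most $d$ elements. Let $H_j$ be the complement of $G[S_j]$. The cliques whose first vertex is $v_j$ correspond to the binary points of the polytope $P^j$ given by

$$
\begin{aligned}
x_u+x_v&\le1 &&\forall \{u,v\}\in E(H_j)\\
0\le x_v&\le1 &&\forall v\in S_j\\
x_{v_j}=1,\quad x_v&=0 &&\forall v\notin S_j\cup\{v_j\}.
\end{aligned}\tag{1}
$$

The *conflict-Balas* model of Naderi, Buchanan, and Walteros [17] joins $P^1,\dots,P^n$ by Balas's disjunctive formulation and has $O(nd^2)$ nonzeros. They prove that branch-and-bound visits $O(\varphi^dn)$ nodes on it, where $\varphi$ is the golden ratio. Under best-bound node selection it visits $O(2^gn)$ nodes, where $g:=(d+1)-\omega$ [17, Theorems 5 and 6]. To our knowledge, no better bounds in terms of $d$ or $g$ are known for a clique MIP built in polynomial time.

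The first bound is attained [17, Theorem 4], so a better guarantee for arbitrary branching rules requires a different model. There are two sources of waste. Each subproblem has its own binary variables, which causes the factor $n$. Also, the solver may branch on a vertex that has a single conflict, which causes the bases $\varphi$ and $2$.

**Contributions for the Subproblems.** In Section 3, we cover the stable sets of any $s$-vertex graph by $O(2^{0.32s})$ induced subgraphs of treewidth at most six. For the stable sets that omit exactly $k$ vertices, $O(2^{0.465k})$ subgraphs suffice. These subgraphs do not depend on an objective function, and each can be computed from its index in polynomial time.

**Contributions for New MIPs.** In Section 4, we let all subproblems share one vector of binary variables. This gives the *matching-Balas* model. In the *index-Balas* model, the shared variables spell out the index of a subgraph from Section 3. Both models keep $x$ continuous, and the convex hulls of their solutions project onto the clique polytope. Both have LP relaxations at least as strong as that of conflict-Balas. Section 5 proves the bounds in Table 1, and Section 6 lists open questions.

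*Table 1: Worst-case guarantees for any choice of fractional branching variables, assuming extreme point LP solutions. The last column is for unit weights.*

| model | nonzeros | nodes, any node selection | nodes, best-bound |
|---|---|---|---|
| conflict-Balas [17] | $O(nd^2)$ | $O(1.619^d\,n)$ | $O(2^g\,n)$ |
| matching-Balas (Theorem 2) | $O(nd^2)$ | $O(1.733^d)$ | $O(3^g)$ |
| index-Balas (Theorem 3) | $nd^{O(1)}$ | $O(1.249^d)$ | $O(1.381^g)$ |

In particular, a constant clique-core gap now guarantees a constant number of nodes. For a numerical comparison, the graph cage15 from [17, Table 1] has $n>5\cdot10^6$, $d=25$, and $g=20$. Both $\varphi^dn$ and $2^gn$ exceed $10^{11}$, while index-Balas visits at most 511 nodes. These results concern node counts. We do not claim a faster algorithm for maximum clique, and index-Balas is not meant for computation.

## 2 Background and Literature Review

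We fix notation and then review the work on which our models draw.

### 2.1 Graph terminology

For a vertex set $X$, let $N(X)$ be the set of vertices outside $X$ that have a neighbor in $X$. A subscript names the graph when needed. We call $X$ *connected* if it induces a connected subgraph. A graph is *subcubic* if its degrees are at most three. We write $x(V):=\sum_{v\in V}x_v$. A *clique vector* is the characteristic vector of a possibly empty clique, and the *clique polytope* is the convex hull of these vectors.

A *tree decomposition* assigns a bag of vertices to each node of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The *width* is the largest bag size minus one.

### 2.2 Algorithms for the clique problem

Walteros and Buchanan [25] solve maximum clique by running a vertex cover algorithm on each $H_j$. Branching algorithms find a maximum stable set of an $s$-vertex graph in time $O^*(1.1996^s)$ [26] and a vertex cover of size $k$ in time $O^*(1.2529^k)$ [11], where $O^*$ hides polynomial factors. Closer to our needs, Gaspers and Lee [9] count stable sets in time $O^*(1.2356^s)$, and Shachnai and Zehavi [22] obtain the base $1.381$ for weighted vertex cover in polynomial space.

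These bounds do not carry over directly to formulations. The algorithms either discard solutions on the basis of the objective, or solve connected components separately and add the costs. A formulation must keep every clique, and a cover of all stable sets must combine the choices made in different components.

The subexponential 3-SAT algorithms announced in 2026 imply a $2^{o(k)}$ dependence for vertex cover [14]. They are not LP-based branch-and-bound algorithms, and they are not known to yield short witnesses that can be decoded in polynomial time [27].

Our analysis uses the measure-and-conquer method [8], with a measure that changes as the graph gets sparser, cf. [5]. Replacing small parts of the graph by edges follows Scott and Sorkin [21], and weighting such edges differently from original ones follows Gaspers and Sorkin [10]. Covering stable sets by *containers* goes back to Kleitman and Winston [12]. Our numbering of the containers is a form of enumerative coding [4]. The link between branching algorithms and short witnesses is studied in [7].

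### 2.3 MIP techniques for clique

Dey et al. [6] show that strong branching, with a suitable best-bound rule, solves the edge formulation of vertex cover in $2^{2\Gamma+2}+O(n)$ nodes, where $\Gamma$ is the additive integrality gap. As $\Gamma$ can be nearly half the cover number, this does not lower the base $2$ in the bound of [17].

The number of integer variables that a small stable set MIP needs is studied in [3, 20]. Pelleriti and Pokutta [18] give $s$-vertex graphs whose stable set polytopes require extended formulations of size $2^{\Omega(s)}$. Eliminating $B$ binary variables by Balas's construction multiplies the size by $O(2^B)$. Hence no polynomial-size mixed binary formulation of the clique polytope can replace our $0.32d$ binary variables by $o(d)$.

### 2.4 Extended formulations

We use three known tools:

- Balas's formulation for a union of polytopes [1];
- the formulation of a dynamic program as an LP [15], which for bounded treewidth appears in [2, 13];
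- the simulation of a Boolean circuit by linear inequalities [23], together with McCormick's inequalities for products [16].

In logarithmic formulations such as [24], a few binary variables choose the term of a disjunction. In our models the LP chooses the term, and the binary variables encode a choice within it.

All LP relaxations below are polytopes, and the only integer variables form a binary vector $z$.

**Definition 1** A MIP is *exact* for $G$ if every clique vector $x$ extends to a feasible solution, and $x$ is a clique vector at every extreme point of the LP relaxation that has binary $z$.

The feasible set of such a MIP is a union of faces of its relaxation. So its convex hull projects onto the clique polytope, and branch-and-bound with extreme point LP solutions returns an optimal clique for any objective $c^\top x$.

## 3 Containers for the Clique Subproblems

Throughout this section, $H$ is a graph with $s$ vertices. We construct a search tree whose leaves give induced subgraphs of small treewidth, and then number the leaves.

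### 3.1 Three operations

We maintain a simple *working graph* $M$ on a subset of $V(H)$, initially $M=H$. It always contains the edges of $H[V(M)]$, which we call *hard*. Its other edges are *soft*. A neighbor is hard or soft according to the joining edge. We also maintain a set $Z$ of excluded vertices, initially empty. The operations are as follows.

- *Reject* $v\in V(M)$: delete $v$ from $M$ and add it to $Z$.
- *Accept* $v\in V(M)$: delete $v$ and its hard neighbors from $M$, and add $N_H(v)$ to $Z$.
- *Eliminate* a set $X$ that is connected in $M$ and has $1\le|X|\le5$ and $|N_M(X)|\le2$: delete $X$ from $M$. If $N_M(X)$ consisted of two nonadjacent vertices, join them by a soft edge.

When $M$ becomes empty, we call $U:=V(H)\setminus Z$ the *container* of the sequence of operations.

**Lemma 1** *From a sequence of operations with container $U$, a tree decomposition of $H[U]$ of width at most six can be found in polynomial time.*

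*Proof* Let $R$ be the union of the eliminated sets. Going backwards through the sequence, we build a tree decomposition of $M[R\cap V(M)]$ for each working graph $M$, starting with one empty bag. Accepting or rejecting a vertex does not change this subgraph.

Suppose that eliminating $X$ turns $M$ into $M'$. The set $K:=N_M(X)\cap R$ is empty, a single vertex, or an edge of $M'$, so it lies in a bag of the decomposition for $M'$. Attach to that bag the new bag $X\cup K$, which has at most seven vertices. This gives the decomposition for $M$.

In the end we have a decomposition of $H[R]$, which we restrict to $R\cap U$. Every vertex of $U\setminus R$ was accepted, so it is isolated in $H[U]$ and can be given its own bag. □

A working graph is *reduced* if no set can be eliminated. In a reduced graph, every nonempty connected set of at most five vertices has at least three neighbors. In particular, all degrees are at least three.

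### 3.2 The measure

Give a vertex of degree $i$ the weight $\rho_i$ below, and let $\Delta_i:=\rho_i-\rho_{i-1}$.

| $i$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | $\ge7$ |
|---|---|---|---|---|---|---|---|---|
| $\rho_i$ | 0 | 0 | 0.110 | 0.220 | 0.288 | 0.316 | 0.320 | 0.320 |
| $\Delta_i$ | – | 0 | 0.110 | 0.110 | 0.068 | 0.028 | 0.004 | 0 |

If $M$ has $n_i$ vertices of degree $i$ and $\sigma$ soft edges, define

$$
\mu_1(M):=\sum_i\rho_in_i+0.11\sigma,\qquad
\mu_2(M):=0.22n_3+0.02(n_2+\sigma),\qquad
\mu_3(M):=0.25n_3 .
$$

Say that $M$ has *type 1* if it is not subcubic, *type 2* if it is subcubic and has a hard edge, and *type 3* otherwise. If $M$ has type $t$, its *measure* is $\mu(M):=\mu_t(M)$.

**Lemma 2** *If $M$ has type $t$ and $M'$ arises from $M$ by a sequence of operations, then $\mu(M')\le\mu_t(M')\le\mu(M)$. Moreover, $\mu\le\mu_1$ on all working graphs, and $\mu\le\mu_2$ on subcubic ones.*

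*Proof* On subcubic graphs, $\mu_2\le\mu_1$. On graphs of type 3, we have $\sigma\ge3n_3/2$ and thus $\mu_3\le\mu_2$. This proves the second statement.

No operation raises a degree, because each end of a new soft edge loses an edge to $X$. No operation creates a hard edge. Hence the type never decreases, which gives $\mu(M')\le\mu_t(M')$.

Since degrees do not rise, only a new soft edge could increase $\mu_t$, and only for $t\le2$. When such an edge is added, its ends were joined by a path through $X$. So $X$ contained a vertex of degree at least two. That vertex contributed at least $0.11$ to $\mu_1$, and at least $0.02$ to $\mu_2$ in the subcubic case, which pays for the edge. □

**Lemma 3** *Let $M$ be nonempty and reduced. In polynomial time, one can find a vertex $v$ and working graphs $M^-$ and $M^+$ such that*

$$2^{\mu(M^-)}+2^{\mu(M^+)}\le2^{\mu(M)},$$

*where $M^-$ arises by rejecting $v$, and $M^+$ arises by accepting $v$ and then performing at most one elimination.*

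*Proof* Let $M$ have type $t$, and let $\alpha$ and $\beta$ be the decreases in $\mu_t$ from $M$ to $M^-$ and $M^+$. Call $(\alpha,\beta)$ *good* if $2^{-\alpha}+2^{-\beta}\le1$. By Lemma 2, it suffices to obtain a good pair. The good pairs form a convex set that contains $(1,1)$ and is closed under increasing either coordinate. Table 2 lists the other good pairs that we need. Once $v$ is chosen, $T$ denotes the set consisting of $v$ and its hard neighbors.

*Table 2: The pairs used in Lemma 3. The last column is rounded up.*

| case | $\alpha$ | $\beta$ | $2^{-\alpha}+2^{-\beta}$ |
|---|---|---|---|
| 2 | 0.820 | 1.240 | 0.9899 |
| 3, $h=1$ | 0.890 | 1.178 | 0.9816 |
| 3, $(h,p)=(2,0)$ | 0.780 | 1.288 | 0.9919 |
| 3, $(h,p)=(2,2)$ | 0.864 | 1.152 | 0.9995 |
| 3, $(h,p)=(4,0)$ | 0.560 | 1.644 | 0.9983 |
| 3, $(h,p)=(4,4)$ | 0.728 | 1.372 | 0.9901 |
| 4, $i=3$ | 0.866 | 1.416 | 0.9235 |
| 4, $i=4$ | 0.656 | 1.756 | 0.9308 |
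| 4, $i=5$ | 0.456 | 1.896 | 0.9977 |
| 4, $i=6$ | 0.344 | 2.240 | 0.9996 |
| 4, $i=7$ | 0.320 | 2.560 | 0.9707 |

**Case 1: $M$ has type 3.** All degrees equal three. Choose any $v$. Both operations delete only $v$ and lower $n_3$ by four, so $(\alpha,\beta)=(1,1)$.

**Case 2: $M$ has type 2.** Again all degrees equal three. Choose a hard edge $\{v,a\}$. Deleting a set $Y$ lowers $\mu_2$ by at least $0.22|Y|+0.2|N_M(Y)|$. Thus $\alpha\ge0.82$.

If $|T|\ge3$, then $\beta\ge0.66+0.6=1.26$, because $T$ is connected, $|T|\le4$, and $M$ is reduced. Otherwise $T=\{v,a\}$. If $v$ and $a$ have no common neighbor, then $|N_M(T)|=4$ and $\beta\ge1.24$. If they have a common neighbor $u$, then $u$ has degree one after $v$ is accepted, and we eliminate $\{u\}$. The result is $M-\{v,a,u\}$, so $\beta\ge1.26$ as before.

**Case 3: the maximum degree is four.** Choose $v$ of degree four. Suppose it has $h$ hard neighbors, $p$ of which have degree three. When $v$ is rejected, each soft neighbor accounts for at least $0.11+\Delta_4=0.178$, counting its edge to $v$. So

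$$\alpha\ge0.288+0.11p+0.068(h-p)+0.178(4-h).\tag{2}$$

If $h=0$, then $M^+=M^-$ and $\beta=\alpha\ge1$.

If $h=1$, then $\alpha\ge0.89$. At least five edges leave $T$, and at least three of them are soft. A vertex outside $T$ has degree three or four and loses at most two edges, so each lost edge lowers its weight by at least $0.068$. Hence
$$\beta\ge0.288+0.22+5(0.068)+3(0.11)=1.178.$$

If $h\ge2$, we use that $T$ is connected and $|T|\le5$. It has at least three neighbors, each of which loses weight at least $0.068$. Hence

$$\beta\ge0.288+0.22p+0.288(h-p)+0.11(4-h)+3(0.068).\tag{3}$$

The right sides of (2) and (3) are affine in $(h,p)$. By convexity, it suffices to check the four corners of the region $2\le h\le4$, $0\le p\le h$. They appear in Table 2.

**Case 4: the maximum degree is at least five.** Choose $v$ of maximum degree, let $D:=\min\{\deg(v),7\}$, and fix $D$ of its neighbors. We treat degrees above seven as seven, which changes neither $\rho$ nor $\Delta$. Assign a vector $\gamma_u$ to each chosen neighbor $u$:

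- if $u$ is hard and has degree $i\in\{3,\dots,D\}$, let $\gamma_u:=(\Delta_i,\rho_i)$;
- if $u$ is soft, let $\gamma_u:=(0.11+\Delta_D,\ 0.11+\Delta_D)$.

Since $\Delta_3\ge\Delta_4\ge\cdots\ge\Delta_7$, we have $(\alpha,\beta)\ge(\rho_D,\rho_D)+\sum_u\gamma_u$. The right side is the average of the pairs $(\rho_D,\rho_D)+D\gamma_u$, so it suffices that each of these is good.

For soft $u$, both coordinates equal $1.006$, $1.004$, or $1.09$ when $D=5$, $6$, or $7$, respectively. For hard $u$, the pair is $(\rho_D+D\Delta_i,\ \rho_D+D\rho_i)$. It is nondecreasing in $D$, so only $D=\max\{5,i\}$ needs checking. These are the last five rows of Table 2. □

### 3.3 Numbering the containers

For $0\le k\le s$, define
$$b(s,k):=\big\lceil\min\{0.32s,\ 0.465k\}\big\rceil .$$

**Theorem 1** *There is a polynomial-time algorithm that, given an $s$-vertex graph $H$ and integers $0\le k\le s$ and $0\le r<2^{b(s,k)}$, returns a set $U_r\subseteq V(H)$ and a tree decomposition of $H[U_r]$ of width at most six. For fixed $H$ and $k$, every stable set of size $s-k$ is contained in some $U_r$.*

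*Proof* We define two search trees, breaking ties by a fixed vertex order. Each node $\tau$ has at most two children and a potential $\pi(\tau)\ge0$, which is a multiple of $0.001$ and satisfies

$$\sum_{\tau'\text{ child of }\tau}2^{\pi(\tau')}\le2^{\pi(\tau)}.\tag{4}$$

*The first tree.* The root has working graph $H$, and a node with working graph $M$ has potential $\mu(M)$.

- If $M$ is empty, the node is a leaf and has a container.
- If a set can be eliminated, eliminating it gives the only child.
- Otherwise, Lemma 3 gives two children.

Lemmas 2 and 3 imply (4), and the root has potential at most $\mu_1(H)\le0.32s$. Given a stable set $I$, descend by accepting $v$ when $v\in I$ and rejecting it otherwise. No vertex of $I$ enters $Z$, so the leaf reached has a container that includes $I$.

*The second tree.* This tree begins with a phase in which each node has a budget $k'$ and potential $0.465k'$. The root has working graph $H$ and budget $k$. No eliminations occur in this phase, so all edges are hard.

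If $M$ has a vertex $v$ of degree at least four, one child rejects $v$ and has budget $k'-1$. The other accepts $v$ and has budget $k'-\deg_M(v)$. Children with negative budget are omitted. Inequality (4) holds because $2^{-0.465}+2^{-1.86}<0.99995$.

If $M$ is subcubic and $|E(M)|>3k'$, the node has no children. If $M$ is subcubic and $|E(M)|\le3k'$, its only child has the same working graph and continues by the rules of the first tree. Here (4) holds because
$$\mu(M)\le0.22n_3+0.02n_2\le\tfrac{0.22}{3}\cdot2|E(M)|\le0.44k'.$$

Given a stable set $I$ of size $s-k$, descend as before. Throughout the first phase, $V(M)\setminus I$ is a vertex cover of $M$ with $k'$ vertices. So the budget stays nonnegative, and $|E(M)|\le3k'$ once $M$ is subcubic. The descent therefore ends at a container that includes $I$.

*The numbering.* Use the tree with the smaller root potential. Let $L(\tau):=\lfloor2^{\pi(\tau)}\rfloor\ge1$. This is the integer part of the 1000th root of an integer with $O(s)$ bits, so it can be computed in polynomial time. By (4), the values of $L$ at the children of $\tau$ sum to at most $L(\tau)$.

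Given $r$, walk down from the root. At a node with one child, move to it. At a node with children $\tau'$ and $\tau''$, move to $\tau'$ if $r<L(\tau')$. Otherwise, subtract $L(\tau')$ from $r$ and move to $\tau''$. If the walk ends at a leaf with a container, return that container and the decomposition from Lemma 1. At any other leaf, return $\emptyset$.

By induction on height, every leaf below $\tau$ is reached from $\tau$ by some index in $\{0,\dots,L(\tau)-1\}$. At the root, $L\le2^{b(s,k)}$, so every container is returned for some $r$. The walk has at most $s+1$ steps, each taking polynomial time. □

## 4 New Clique MIPs

We first describe a disjunctive formulation whose terms share their binary variables. Our two models differ only in the choice of terms.

### 4.1 Sharing the binary variables

Fix an integer $B\ge0$. A *piece* is a possibly empty polytope $Q=\{\xi\mid A\xi\le a,\ \mathbf 0\le\xi\le\mathbf 1\}$, where $\xi$ consists of $x\in\mathbb R^V$, $z\in\mathbb R^B$, and possibly further variables. We require that $x$ be a clique vector at every vertex of $Q$ with binary $z$. The piece *represents* a clique if its clique vector extends to a point of $Q$ with binary $z$.

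Given pieces $Q^t$ for $t\in\mathcal Q$, take a copy $\xi^t=(x^t,z^t,\dots)$ of the variables of each, and write

$$
\text{(shared)}\qquad
\begin{aligned}
\max\quad&c^\top x\\
&A^t\xi^t\le a^ty_t,\qquad \mathbf 0\le\xi^t\le y_t\mathbf 1&&\forall t\in\mathcal Q\\
&x=\sum_tx^t,\qquad z=\sum_tz^t\\
&\sum_ty_t\le1,\qquad y\ge\mathbf 0\\
&z\in\{0,1\}^B.
\end{aligned}\tag{5}
$$

Coordinates that a piece fixes to zero are omitted from its copy. The maximum clique problem has $c=\mathbf 1$.

**Lemma 4** *Fix any subset of the $z$ variables to binary values in the LP relaxation of (5). At every nonzero extreme point of the resulting polytope, there is a $t$ such that $\xi^t$ is a vertex of $Q^t$ and $(x,z)=(x^t,z^t)$. If every nonempty clique is represented by some piece, then (5) is exact.*

*Proof* Embed $Q^t$ in the relaxation by setting $y_t=1$ and setting all other multipliers and copies to zero. In any feasible point, $y_t=0$ forces $\xi^t=\mathbf 0$, while $y_t>0$ gives $\xi^t/y_t\in Q^t$. So the relaxation is the convex hull of the origin and the embedded pieces, and its nonzero extreme points are embedded vertices of pieces.

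The inequalities $\mathbf 0\le z\le\mathbf 1$ are valid. Fixing $z$ variables to binary values therefore selects a face and creates no new extreme points. Exactness now follows from the definition of a piece, with the origin giving the empty clique. □

### 4.2 Matching-Balas model

Take a maximal matching $\{u^j_1,u^j_2\},\dots,\{u^j_{2\nu_j-1},u^j_{2\nu_j}\}$ of each $H_j$, and let $B:=2\max_j\nu_j\le d$. The *matching-Balas* model is (5) applied to

$$Q^j:=\{(x,z)\mid x\in P^j,\quad z_i=x_{u^j_i}\ \text{ for } i\le2\nu_j,\quad z_i=0\ \text{ for } i>2\nu_j\},\qquad j=1,\dots,n.$$

Its relaxation is that of conflict-Balas, together with equations that define the new variables. It has $O(nd^2)$ nonzeros.

**Proposition 1** *The matching-Balas model is exact.*

*Proof* The matched vertices cover all edges of $H_j$. Once their variables are fixed to binary values, the remaining constraints in (1) are integer bounds on single variables. So every vertex of $Q^j$ with binary $z$ has binary $x\in P^j$, and $Q^j$ is a piece. It represents all cliques whose first vertex is $v_j$, and Lemma 4 applies. □

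### 4.3 Index-Balas model

We need an LP for the stable sets of a given size inside a container. The following is the usual dynamic programming formulation [2, 13, 15] with counters added.

**Lemma 5** *Given a graph $F$, a tree decomposition of width at most six, and an integer $\ell$, one can construct in polynomial time a system of equations in variables $(x,\lambda)$, with coefficients in $\{0,\pm1\}$ and right sides in $\{0,1\}$, that has the following property. Its solutions in the unit cube form a polytope with binary vertices, whose $x$-parts are exactly the characteristic vectors of the stable sets of $F$ of size $\ell$.*

*Proof* Root the decomposition and duplicate bags so that each node has at most two children. Assign each vertex of $F$ to one node whose bag contains it.

A *label* of a node is a triple $(J,\kappa_1,\kappa_2)$, where $J$ is a stable subset of the bag and $\kappa_i\in\{0,\dots,|V(F)|\}$, with $\kappa_i=0$ if there is no $i$th child. Its *total* is $\kappa_1+\kappa_2$ plus the number of vertices of $J$ assigned to the node. At the root, allow only labels with total $\ell$.

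Consider the edge from a node to its $i$th child, and let $K$ be the intersection of their bags. On this edge, the *signature* of a parent label is $(J\cap K,\kappa_i)$. The signature of a child label is the intersection of its set with $K$, paired with its total. A choice of one label per node is *consistent* if the signatures agree on every edge. Taking the union of the sets $J$ is a bijection from the consistent choices to the stable sets of size $\ell$.

Introduce a variable $\lambda$ for each label of each node, and impose the following equations.

- At each node, the variables sum to one.
- For each edge and signature, the parent's and the child's variables with that signature have equal sums.
- Each $x_v$ equals the sum of the variables with $v\in J$ at the node to which $v$ is assigned.

The binary solutions are the consistent choices. Given any solution in the unit cube, draw the root label according to $\lambda$. Then draw each child's label according to $\lambda$, conditioned on the signature of its parent's label. By induction from the root, the label of every node has distribution $\lambda$. So the solution is a convex combination of consistent choices. □

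Now let $B:=\lceil0.32d\rceil$. Fix $j$ and $k\in\{0,\dots,|S_j|\}$, and put $b:=b(|S_j|,k)\le B$. Read $\bar z\in\{0,1\}^b$ as the binary expansion of an index $r$. Apply Theorem 1 to $(H_j,k,r)$, and then Lemma 5 to $H_j[U_r]$ with $\ell=|S_j|-k$. Add the equations $x_v=0$ for $v\in S_j\setminus U_r$. The result has the form

$$\big(C^+(\bar z)-C^-(\bar z)\big)\,\eta=e(\bar z),\qquad\mathbf 0\le\eta\le\mathbf 1,\tag{6}$$

where $\eta=((x_v)_{v\in S_j},\lambda)$ and $C^+,C^-,e$ are binary. By padding with trivial equations and with variables forced to zero, we make the dimensions independent of $\bar z$ and polynomial in $d$.

The entries of $C^+,C^-,e$ are computed from $(H_j,k,\bar z)$ in time polynomial in $d$. A polynomial-time algorithm can be simulated, on inputs of a given length, by a Boolean circuit that is constructible in polynomial time; see, e.g., [19]. Fixing the inputs $H_j$ and $k$, we obtain a circuit of size polynomial in $d$ that maps $\bar z$ to these entries. We take it to consist of constants, NOT gates, and two-input AND gates.

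For variables in $[0,1]$, let $f\doteq p\cdot q$ abbreviate the McCormick inequalities
$$f\ge0,\qquad f\le p,\qquad f\le q,\qquad f\ge p+q-1.$$
When $p$ is binary, they are equivalent to $f=pq$. Define the polytope $Q^{j,k}$ by the following constraints, with all variables in $[0,1]$.

1. Each wire of the circuit has a variable, and the inputs are $z_1,\dots,z_b$. Constants are fixed. A NOT gate gives $f=1-p$, and an AND gate gives $f\doteq p\cdot q$. Denote the output variables by $C^+_{hi}$, $C^-_{hi}$, and $e_h$.
2. For each row $h$ and column $i$ of (6), impose $f^\pm_{hi}\doteq C^\pm_{hi}\cdot\eta_i$. For each row $h$, impose $\sum_i(f^+_{hi}-f^-_{hi})=e_h$.
3. Impose $z_i=0$ for $i>b$, along with
$$x\in P^j,\qquad x(V)=|S_j|+1-k.\tag{7}$$

The *index-Balas* model is (5) applied to all of the polytopes $Q^{j,k}$.

**Proposition 2** *The index-Balas model is exact. For an absolute constant $\theta$, it has $O(nd^\theta)$ nonzeros and is built in time $O(nd^\theta)$. The projection of its LP relaxation onto $x$ is contained in that of conflict-Balas.*

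*Proof* Consider the face of $Q^{j,k}$ on which $(z_1,\dots,z_b)$ equals a binary vector $\bar z$ with index $r$. By induction over the gates, every wire variable takes its Boolean value. The second group of constraints then says that $f^\pm_{hi}=C^\pm_{hi}(\bar z)\eta_i$ and that $\eta$ satisfies (6). By Lemma 5, the constraints (7) fix the coordinates of $x$ outside $S_j$ and cut off no solution of (6).

So projection onto $\eta$ is an affine bijection from this face to the polytope (6). The $x$-parts of its vertices are the vectors of the cliques $\{v_j\}\cup I$, where $I\subseteq U_r$ is stable in $H_j$ and $|I|=|S_j|-k$. Thus $Q^{j,k}$ is a piece.

A nonempty clique with first vertex $v_j$ has the form $\{v_j\}\cup I$ with $I$ stable in $H_j$. By Theorem 1, it is represented by $Q^{j,k}$ for $k=|S_j|-|I|$. Exactness follows from Lemma 4.

There are at most $n(d+1)$ pieces. The degeneracy ordering takes linear time, and $|E|\le nd$. Given the sets $S_j$, each graph $H_j$ and each piece is built in time polynomial in $d$. Finally, (7) places $x$ in $\operatorname{conv}(\{\mathbf 0\}\cup P^1\cup\dots\cup P^n)$, which is the projection of the conflict-Balas relaxation. □

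## 5 Worst-Case Analysis for New Clique MIPs

We analyze the branch-and-bound algorithm of [17, Algorithm 1]. It selects an open node and computes an optimal extreme point of its LP. The node is pruned if the LP is infeasible, or if its value does not exceed that of the incumbent. Otherwise, if $z$ is binary, the solution becomes the incumbent and the node is pruned. In the remaining case, the algorithm branches on an arbitrary fractional $z_i$.

*Best-bound* node selection picks an open node of largest LP value, with ties broken arbitrarily. We use the following standard property, as does [17].

**Lemma 6** *For an exact model with $c=\mathbf 1$ and best-bound node selection, every node that has children has LP value at least $\omega$.*

*Proof* Fix a feasible solution of value $\omega$. Until the incumbent has value $\omega$, this solution is feasible at some open node, so the selected node has LP value at least $\omega$. Afterwards, every node with LP value at most $\omega$ is pruned. □

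### 5.1 Analysis for matching-Balas

**Theorem 2** *Branch-and-bound with extreme point LP solutions visits fewer than $2\cdot3^{d/2}$ nodes on the matching-Balas model. With $c=\mathbf 1$ and best-bound node selection, it visits fewer than $2\cdot3^g$ nodes.*

*Proof* Suppose that only $z_1,\dots,z_{2q}$ are ever branched on, where $2q\le B$. The inequalities $z_{2i-1}+z_{2i}\le1$ hold on every piece, and hence on the relaxation. Since branching variables are fractional, no node fixes both members of a pair to one.

Extend the fixings at each leaf by zeros to obtain a string in $\{00,01,10\}^q$. Two leaves disagree on the variable branched on at their lowest common ancestor, so their strings differ. There are thus at most $3^q$ leaves and fewer than $2\cdot3^q$ nodes. Taking $q=B/2$ proves the first claim.

For the second claim, consider a node that has children. By Lemma 4, its LP solution comes from one piece $Q^j$. By Lemma 6 and the constraints of the matching edges,
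$$\omega\le x(V)\le|S_j|+1-\nu_j\le d+1-\nu_j .$$
So $\nu_j\le g$, and $z_i=0$ for all $i>2g$. We may therefore take $q=\min\{g,B/2\}$. □

### 5.2 Analysis for index-Balas

We can now state the main result.

**Theorem 3** *For every graph with $n$ vertices and degeneracy $d\ge1$, the index-Balas model is an exact MIP with $\lceil0.32d\rceil$ binary variables. Its size and construction time are $O(nd^\theta)$ for an absolute constant $\theta$. Apply branch-and-bound with extreme point LP solutions and any choice of fractional branching variables.*

1. *For every objective $c^\top x$ and every node selection strategy, the number of nodes is at most*
$$2^{\lceil0.32d\rceil+1}-1<4\cdot1.2484^d.$$
2. *For $c=\mathbf 1$, the root LP bound is at most $d+1$. Under best-bound node selection, the number of nodes is also at most*
$$2^{\lceil0.465g\rceil+1}-1<4\cdot1.3804^g.$$

*Proof* Proposition 2 gives exactness, size, and construction time. The root bound follows from (7).

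A variable is branched on at most once along a path from the root. So if only $q$ variables are ever branched on, the tree has depth at most $q$ and has at most $2^{q+1}-1$ nodes. Taking $q=B$ proves the first claim, as $2^{0.32}<1.2484$.

For the second claim, consider a node that has children. By Lemma 4, its LP solution comes from one piece $Q^{j,k}$. The equation in (7) holds on the whole piece, including its points with fractional $z$. With Lemma 6, it gives
$$\omega\le x(V)=|S_j|+1-k\le d+1-k,$$
so $k\le g$. This piece fixes $z_i=0$ for $i>b(|S_j|,k)$, and $b(|S_j|,k)\le\lceil0.465g\rceil$. Hence every branching variable in the tree is among the first $\lceil0.465g\rceil$ coordinates of $z$. The claim follows, as $2^{0.465}<1.3804$. □

**Remark 1** One may also declare $x$ binary, so that the feasible values of $x$ are precisely the clique vectors. Theorems 2 and 3 then give the same node bounds if $z$ has branching priority. Indeed, $x$ is binary at every extreme point with binary $z$, so no $x$ variable is ever branched on.

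## 6 Conclusion and Future Research

A polynomial-size clique MIP can have branch-and-bound trees whose size is bounded in terms of $d$ or $g$ alone. Sharing binary variables among the subproblems achieves this at the size of conflict-Balas. Letting those variables index containers of small treewidth also lowers the bases, from $\varphi$ to $1.249$ for the degeneracy and, with unit weights and best-bound node selection, from $2$ to $1.381$ for the clique-core gap.

Several questions remain. We have not optimized the exponent $\theta$, and we do not know whether the bounds of Theorem 3 are possible with $O(nd^2)$ nonzeros. We also do not claim that the bases are best possible. The constant $0.465$ is dictated by vertices of degree four, so a better treatment of those vertices would lower it. Finally, we report no experiments. The matching-Balas model is a small change to conflict-Balas, and it would be useful to learn whether its shared variables help in practice.
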